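# Certified blind deconvolution: the price of a checkable hierarchical isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse blind deconvolution, an $s$-sparse filter and a $\sigma$-sparse signal are recovered from a single convolution of length $\mu$. For a random encoder, Flinth, Roth, Groß, Eisert and Wunder guarantee recovery by hierarchical thresholding at length about $s^2\sigma$. They suspected that one factor $s$ was an artefact, and it has since been removed. We ask at which length the guarantee can be *checked* for the encoder that was actually drawn. For $s\le\sigma$, the answer among semidefinite certificates is the original $s^2\sigma$, up to logarithms. A block coherence test succeeds at this length. Polynomially below it, every semidefinite relaxation fails unless its size is stretched exponential. For $s>\sigma$, we prove the lower bound $\max\{s^2,s\sigma^2\}$, up to logarithms, as long as $\sigma$ is at least polylogarithmic. No complexity assumption is used. The main tool is a way of hiding a planted solution when the cumulant tensors are small only in their operator norms.

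## I. Introduction

A transmitter encodes a signal $b\in\mathbb R^n$ by a matrix $Q\in\mathbb R^{\mu\times n}$, and the receiver observes the circular convolution $h*(Qb)$ with an unknown filter $h\in\mathbb R^\mu$. Write $[\mu]$ for the residues modulo $\mu$ and $S$ for the cyclic shift. The observation is then $\mathcal C(h\otimes b)$, where
$$
\mathcal C(w)=\sum_{k\in[\mu]}S^kQw_k,\qquad w=(w_k)_{k\in[\mu]},\quad w_k\in\mathbb R^n .
$$

**Hierarchical sparsity.** A vector $w$ is $(s,\sigma)$-sparse if it has at most $s$ nonzero blocks, each with at most $\sigma$ nonzero entries. The HiRIP constant $\delta_{(s,\sigma)}(\mathcal C)$ is the maximum of $|\|\mathcal Cw\|^2-1|$ over such unit vectors. A small HiRIP constant, at slightly enlarged sparsities, makes the HiHTP algorithm recover every $(s,\sigma)$-sparse vector [3]. For a random encoder, Ref. [1] states that the constant is small when
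$$
\mu\gtrsim s^2\log\mu+s^2\sigma\log n. \tag{1}
$$
Ref. [2] improves this to $\mu\gtrsim s\log^2(s)\log(\mu)\log(\mu n)+s\sigma\log n$.

An encoder is drawn once, and then serves all later transmissions. One would therefore like to verify that this particular draw is good. *At which length $\mu$ can the HiRIP of the drawn encoder be certified efficiently?* We show that, for semidefinite certificates, this question leads back to (1).

**Previous work.** Checkable HiRIP has been considered for Kronecker product measurements [4]. Certifying the ordinary RIP is NP-hard [5]. For matrices with independent entries, a quadratic barrier is supported by a reduction from planted clique [6] and by low-degree calculations [7]. Sum-of-squares lower bounds are known for the related sparse PCA problem [8]. These results do not apply to $\mathcal C$, whose $\mu^2n$ entries repeat only $\mu n$ numbers. For circulant structure, the closest lower bound we know concerns degree-four sum-of-squares on Paley graphs [9].

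Lower bounds against all small semidefinite programs go back to Ref. [10]. They have recently become exponential [11], [12], [13], with noise operators entering in Ref. [12] and bounded independence in Ref. [13]. For random instances, Ref. [14] treats linear programs by pseudocalibration [15]. Our Section IV-B proves a Gaussian statement in this line, and we claim no novelty for its underlying principle. Our contribution is the certification threshold, together with the construction in Sections IV-C and IV-D that makes the principle applicable to convolutions.

**Outline.** Section II contains the results, and Section III their multiuser consequence. The proofs are in Section IV.

## II. Main Result

**Random model for $Q$.** As in Ref. [1], let $Q=UA$. The matrix $A\in\mathbb R^{m\times n}$ is fixed, with RIP constant $\delta_\sigma(A)\le1/2$. The entries of $U\in\mathbb R^{\mu\times m}$ are independent $\mathcal N(0,1/\mu)$ variables. Throughout, $s\le\mu$ and $\sigma\le n$, and $\lesssim$ hides universal constants.

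**Certificates.** A *relaxation* is a convex set $K$ of symmetric $\mu n\times\mu n$ matrices that contains $ww^T$ for every $(s,\sigma)$-sparse unit vector $w$. It has *size $r$* if it is a linear image of the intersection of an affine space with the cone of positive semidefinite (psd) $r\times r$ matrices. It certifies the bound
$$
\delta_{(s,\sigma)}(\mathcal C)\le\delta_K(\mathcal C):=\sup_{X\in K}\big|\langle\mathcal C^T\mathcal C,X\rangle-1\big| .
$$
The set $K$ may depend on $A$ and on all dimensions, but not on $U$. Linear and second-order cone relaxations are included. So is the sum-of-squares relaxation of degree $d$, which has size $(\mu n)^{O(d)}$.

**Theorem II.1.** *There is a universal constant $C$ with the following property. Let $K$ be a relaxation of size $r$, and put*
$$
\mu_*=\max\{s^2,\ s\sigma\min(s,\sigma)\},\qquad \Lambda=\min\{s,\sigma,\mu_*/\mu\},\qquad L=\log(3r\mu\sigma).
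$$
*If $\Lambda\ge CL^{240}$, then $\delta_K(\mathcal C)\ge\Lambda^{1/9}$ with probability at least $1-\exp(-\Lambda^{1/9})$.*

The converse direction uses block coherence [16]. Define
$$
\nu(U)=\max_{k\in[\mu]}\|U^TS^kU-1_{k=0}I\|,
$$
which is computable in polynomial time.

**Proposition II.2.** *There is a relaxation $K$ of size polynomial in $\mu,m,n$ such that, for every $U$,*
$$
\delta_K(\mathcal C)\le\delta_\sigma(A)+(1+\delta_\sigma(A))\,s\,\nu(U).
$$
*If $\delta_0,\epsilon\in(0,1)$ and $\mu\gtrsim\delta_0^{-2}s^2(m+\log(\mu/\epsilon))$, then $s\nu(U)\le\delta_0$ with probability at least $1-\epsilon$.*

For a compressed sensing matrix $A$ with $m\lesssim\sigma\log n$ rows, this is condition (1). It cannot be improved beyond logarithms.

**Corollary II.3.** *Let $s\le\sigma$. If a relaxation of size $r$ certifies $\delta_K(\mathcal C)<1$ with probability at least $1/2$, then $\mu\gtrsim s^2\sigma/L^{240}$.*

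*Proof.* A HiRIP constant below one makes $\mathcal C$ injective on a subspace of dimension $s\sigma$. Hence $\mu\ge s\sigma$, and so $\Lambda=s^2\sigma/\mu$. Theorem II.1 now forces $\Lambda\lesssim L^{240}$. ∎

**Discussion.** Suppose that $s\le\sigma$ and $m\lesssim\sigma\log n$, and ignore logarithms. The HiRIP holds from length $s\sigma$ on [2], but polynomial-size relaxations certify it only from length $s^2\sigma$ on. Between these lengths, a successful relaxation needs size $\exp(\Omega(\Lambda^{1/240}))/(\mu\sigma)$. We have not optimized the exponents.

The result has three limits.

- For $s>\sigma$, we do not close the gap between $\max\{s^2,s\sigma^2\}$ and $s^2\sigma$. The quadratic dependence on $s$ is nevertheless unavoidable once $\sigma\ge CL^{240}$.
- It concerns semidefinite certificates for random encoders. It says nothing about other algorithms or about specially designed encoders.
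- It is the upper isometry inequality that cannot be certified. We do not treat certificates for the lower inequality alone.

**Proof sketch.** A small relaxation is defeated by any random encoder that amplifies a hidden sparse vector and has the same low-order moments as a Gaussian one (Lemma IV.2). The natural way to plant such a vector does not have these moments. Every tap of the vector acts on all $\mu$ shifts, and this inflates the Frobenius norms of the cumulant tensors by a factor $\sqrt\mu$.

We show that this factor disappears from the operator norms of the tensors, except in terms indexed by graphs with a cut vertex (Lemma IV.5). Small operator norms suffice to cancel the cumulants exactly by adding independent non-Gaussian noise (Lemma IV.4). The terms with a cut vertex are the source of the restriction $s\le\sigma$.

## III. Multiuser case

The demixing model of Ref. [1] uses the operator $\mathcal M(w^1,\dots,w^N)=\sum_id_i\otimes\mathcal C_i(w^i)$, where $d_i$ is the array response of user $i$. Additional antennas do not shorten the certifiable length.

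**Corollary III.1.** *Let $\|d_1\|=1$, and let $\mathcal C_1$ be drawn as in Section II. Then Theorem II.1 holds for $\mathcal M$ and every fixed relaxation of the three-level hierarchically sparse vectors with inner sparsities $(s,\sigma)$.*

*Proof.* The members of the relaxation that are supported on the first user form a relaxation of the same size for $(s,\sigma)$-sparse vectors. On this block, $\mathcal M^T\mathcal M$ equals $\mathcal C_1^T\mathcal C_1$. ∎

## IV. Proofs

### A. The coherence certificate

*Proof of Proposition II.2.* For a matrix $X$ with $n\times n$ blocks $X_{kl}$, put $\tilde X_{kl}=AX_{kl}A^T$. Let $K$ be defined by
$$
|\operatorname{tr}\tilde X-1|\le\delta_\sigma(A),\qquad \sum_{k,l}\|\tilde X_{kl}\|_*\le s(1+\delta_\sigma(A)).
$$
These nuclear norm constraints have polynomial size. They hold for $X=ww^T$, because $(\sum_k\|Aw_k\|)^2\le s\sum_k\|Aw_k\|^2$. The first claim follows from
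$$
\langle\mathcal C^T\mathcal C,X\rangle-\operatorname{tr}\tilde X=\sum_{k,l}\langle U^TS^{l-k}U-1_{k=l}I,\tilde X_{kl}\rangle .
$$

For unit vectors $a,a'$, the number $a^TU^TS^kUa'$ is a quadratic form in standard Gaussians. Its mean is $1_{k=0}\langle a,a'\rangle$, and its matrix has operator norm $1/\mu$ and Frobenius norm $\mu^{-1/2}$. By the Hanson–Wright inequality [17], it deviates from its mean by more than $t\le1$ with probability at most $2e^{-c\mu t^2}$. Take $t=\delta_0/(2s)$, and use a union bound over $k$ and two $1/4$-nets of cardinality at most $9^m$. ∎

### B. Matching moments defeat small relaxations

Let $G$ be a standard Gaussian vector. For a matrix-valued function $F$, let $\|F\|_p$ denote the $L^p$ norm of $\|F(G)\|_F$. The Ornstein–Uhlenbeck operator
$$
P_tF(x)=\mathbb EF\big(e^{-t}x+\sqrt{1-e^{-2t}}\,G\big)
$$
preserves psd values and multiplies the Hermite component of degree $k$ by $e^{-tk}$. Nelson's hypercontractive inequality [18] states that $\|P_tF\|_{p'}\le\|F\|_p$ whenever $p'-1\le e^{2t}(p-1)$. It applies to matrices because $\|P_tF\|_F\le P_t\|F\|_F$ pointwise.

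Given $r$, set $J=\lceil4\log(4r)\rceil$ and $T=1+\frac12\log(2J)$.

**Lemma IV.1.** *Let $F\in L^2$ take psd $r\times r$ values. There is an everywhere psd matrix polynomial $R$ of degree at most $4J^2$ with $\|P_TF-R\|_2\le\|F\|_2/r$.*

*Proof.* We start from an inequality in the style of Powers and Størmer [19]: for psd matrices $b,b'$,
$$
\|(b-b')^2\|_F\le\|b^2-b'^2\|_F. \tag{2}
$$
Indeed, let $z$ be a unit eigenvector of $b-b'$ with eigenvalue $\lambda$. Then $|z^T(b^2-b'^2)z|=|\lambda|\,z^T(b+b')z\ge\lambda^2$. Squaring and summing over an eigenbasis gives (2).

Put $\tau=1/J$ and $F_0=F$, and define
$$
b_j=F_j^{1/2},\qquad c_j=P_\tau b_j,\qquad F_{j+1}=P_\tau F_j-c_j^2 .
$$
Let $G',G''$ be two conditionally independent Ornstein–Uhlenbeck steps of length $\tau$ from $G$. Then
$$
F_{j+1}(G)=\tfrac12\,\mathbb E\big[(b_j(G')-b_j(G''))^2\,\big|\,G\big].
$$
In particular $0\preceq F_{j+1}\preceq P_\tau F_j$. Jensen's inequality and (2) give
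$$
\|F_{j+1}\|_2^2\le\tfrac12\big(\|F_j\|_2^2-\|P_\tau F_j\|_2^2\big)\le\tfrac12\big(\|F_j\|_2^2-\|F_{j+1}\|_2^2\big).
$$
Therefore $\|F_j\|_2\le3^{-j/2}\|F\|_2$. With $t_j=T-(j+1)\tau$, telescoping yields
$$
P_TF=\sum_{j<J}P_{t_j}(c_j^2)+P_{T-1}F_J .
$$

Let $\tilde c_j$ be the projection of $c_j$ onto degrees at most $2J^2$, and put $R=\sum_{j<J}P_{t_j}(\tilde c_j^{\,2})$. This polynomial is psd and has the required degree.

To bound the error, set $2p=1+e^\tau$ and write $P_\tau=P_{\tau/2}P_{\tau/2}$. Hypercontractivity gives
$$
\|c_j\|_{2p},\ \|\tilde c_j\|_{2p}\le\|b_j\|_2,\qquad \|c_j-\tilde c_j\|_{2p}\le e^{-J}\|b_j\|_2 .
$$
Hence $\|c_j^2-\tilde c_j^{\,2}\|_p\le2e^{-J}\|b_j\|_2^2\le2e^{-J}\sqrt r\,\|F\|_2$. Since $p-1\ge1/(2J)$ and $e^{2t_j}\ge2J$, each $P_{t_j}$ is a contraction from $L^p$ to $L^2$. The total error is at most $(3^{-J/2}+2J\sqrt r\,e^{-J})\|F\|_2\le\|F\|_2/r$. ∎

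**Lemma IV.2.** *Let $K$ be a bounded convex set of size $r$. Let $f_G(X)$ be linear in $X$ and, for each $X\in K$, a nonnegative quadratic form in $G$. Put $\varphi(G)=\sup_{X\in K}f_G(X)$. Suppose that $(X^*,G^*)$ is a random pair such that*

- *$X^*$ takes finitely many values in $K$;*
- *$G^*$ has the standard Gaussian moments up to degree $8J^2$.*

*Then $\mathbb Ef_{G^*}(X^*)\le30J\|\varphi\|_2$.*

*Proof.* By passing to a face of the psd cone, we may assume that the affine space defining $K$ contains a positive definite matrix. Choose a psd preimage $B(X)$ for each value $X$ of $X^*$. Semidefinite duality provides psd matrices $F(G)$ with
$$
\varphi(G)-f_G(X)=\operatorname{tr}F(G)B(X). \tag{3}
$$
This is the usual factorization of the slack [20]. Choosing the dual solution of least norm makes $F$ measurable.

We rescale the factors, as in Ref. [21]. Restrict all matrices to the sum of the ranges of the $B(X)$. Let $\bar B$ maximize the determinant over the convex hull of the $B(X)$. First-order optimality gives $\operatorname{tr}\bar B^{-1}B(X)\le r$. Replace $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$ and $F$ by $\bar B^{1/2}F\bar B^{1/2}$, and pad with zeros. Then (3) still holds, and $\operatorname{tr}B(X)\le r$. Averaging (3) with the weights defining $\bar B$ shows that $\|F(G)\|_F\le\operatorname{tr}F(G)\le\varphi(G)$.

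Take $R$ from Lemma IV.1, and let $\pi$ be the projection onto degrees at most $4J^2$. Applying $\pi P_T$ to (3) gives the identity of polynomials
$$
\pi P_T\varphi-P_Tf_\cdot(X)=\operatorname{tr}RB(X)+\operatorname{tr}\big[\pi(P_TF-R)\big]B(X).
$$
Evaluate it at $(X^*,G^*)$ and take expectations. The first term on the right is nonnegative. By Cauchy–Schwarz and the matching moments, the second has expectation at least $-r\|P_TF-R\|_2\ge-\|\varphi\|_2$.

On the left, $\mathbb E(\pi P_T\varphi)(G^*)=\mathbb E\varphi(G)\le\|\varphi\|_2$. Also $P_Tf_\cdot(X)\ge e^{-2T}f_\cdot(X)$ pointwise, since $f_\cdot(X)$ is a nonnegative quadratic form. The claim follows from $e^{2T}=2e^2J\le15J$. ∎

### C. Prescribing cumulants

A *flattening* of a tensor is the matrix obtained by dividing its indices, or *legs*, into two nonempty sets. Let $\|\cdot\|_\square$ be the largest operator norm of a flattening. Symmetrizing a tensor does not increase this norm. The following bound is similar to the estimates for graphs of matrices in Ref. [22].

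**Lemma IV.3.** *Contract tensors $T_1,\dots,T_p$, $p\ge2$, along the edges of a connected multigraph without loops. Suppose that each tensor keeps at least one free leg. Then the resulting tensor has $\square$-norm at most $\prod_i\|T_i\|_\square$.*

*Proof.* Divide the free legs into inputs and outputs, and list the vertices in the following order.

1. Vertices whose free legs are all inputs, by decreasing distance from the set of remaining vertices.
2. Vertices with free legs of both kinds.
3. Vertices whose free legs are all outputs, by increasing distance from the set of remaining vertices.

By connectedness, every vertex has an input or an earlier neighbour, and also an output or a later neighbour. The flattening is therefore a product of $p$ operators, the $i$-th being a flattening of $T_i$ tensored with an identity. ∎

The next lemma is a dimension-free Cornish–Fisher transformation [23]. Cumulant generating functions are understood as formal power series.

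**Lemma IV.4.** *Let $D\ge2$ and $\eta=D^{-4}/2$. For $2\le k\le D$, let $\Psi_k$ be a symmetric tensor of order $k$ with $\|\Psi_k\|_\square\le\eta^k/2$. Then there is a centred random vector $Z$, with all moments finite, such that*
$$
\log\mathbb Ee^{\langle u,Z\rangle}=\tfrac12\|u\|^2+\sum_{k=2}^D\Psi_k(u^{\otimes k})+(\text{terms of degree}>D).
$$

*Proof.* Let $H_i(G)$ be the $i$-th Hermite tensor, that is, the Wick power of $G$. For symmetric tensors $T_j$ of order $j$ with $\|T_j\|_\square\le\eta^j$, put
$$
Z=G+\sum_{j=2}^DT_j(\,\cdot\,,H_{j-1}(G)).
$$
For polynomials $g$, we have $\mathbb E[e^{\langle u,G\rangle}g(G)]=e^{\|u\|^2/2}\,\mathbb Eg(G+u)$. Together with the binomial formula for Hermite tensors, this gives
$$
\log\mathbb Ee^{\langle u,Z\rangle}=\tfrac12\|u\|^2+\sum_jT_j(u^{\otimes j})+\sum_{p\ge2}\frac{\kappa_p(W)}{p!},
$$
where $\kappa_p$ is the $p$-th cumulant and
$$
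W=\sum_{j}\sum_{i=1}^{j-1}\binom{j-1}{i}T_j\big(u^{\otimes(j-i)},H_i(G)\big).
$$

By the diagram formula [24], a joint cumulant of Wick powers is the sum over all connected pairings of their legs with no pair inside a single factor. Thus $\kappa_p(W)$ is a sum of contractions as in Lemma IV.3.

Consider those with $p$ vertices, $E$ edges and degree $k\le D$ in $u$. Their tensors have orders summing to $k+2E$, so each contraction has norm at most $\eta^{k+2E}$. We also have $p\le k$ and $p\le2E\le D^2$. There are at most $D^{2p}\le D^{4E}$ choices of the pairs $(j,i)$. The binomial coefficients contribute at most $D^{2E}$, and there are at most $(2E)^E\le D^{2E}$ pairings.

Let $\mathcal N_k(T)$ be the symmetric coefficient tensor of degree $k$ in $\sum_{p\ge2}\kappa_p(W)/p!$. We have shown that
$$
\|\mathcal N_k(T)\|_\square\le\eta^k\sum_{E\ge1}(D^8\eta^2)^E=\eta^k/3 .
$$
The continuous map $(T_k)_k\mapsto(\Psi_k-\mathcal N_k(T))_k$ therefore sends the compact convex set $\{\|T_k\|_\square\le\eta^k,\ 2\le k\le D\}$ into itself. By Brouwer's theorem it has a fixed point, which gives the required $Z$. ∎

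### D. A planted encoder

We now work with arrays $G\in\mathbb R^{\mu\times\sigma}$, with rows $G_t$. For $v\in(\mathbb R^\sigma)^\mu$, define
$$
(\Phi_vG)_t=\sum_k\langle G_{t-k},v_k\rangle .
$$
Then $\mu^{-1/2}\Phi_vG$ is the lifted convolution of $v$ with the encoder $G/\sqrt\mu$, and $\|\Phi_v\|_F^2=\mu\|v\|^2$.

Fix $q\le s$ disjoint groups of $\ell$ coordinates in $\mathbb R^\sigma$, and a number $0<\theta\le q$. Let $s_0\in[s/2,s]$ be a multiple of $q$. For $i=1,\dots,s_0$, draw independently

- a uniform delay $k_i\in[\mu]$;
- a direction $a_i$ with independent uniform entries $\pm\ell^{-1/2}$ on group $i\bmod q$, and zeros elsewhere.

Put
$$
v=\frac1{\sqrt{s_0}}\sum_ie_{k_i}\otimes a_i,\qquad \Phi_i=\Phi_{e_{k_i}\otimes a_i},\qquad \Delta=\frac\theta{s_0}\sum_{i\ne j}\Phi_i^T\Phi_j .
$$
The vector $v$ has at most $s$ nonzero blocks, and $\mathbb E\|v\|^2=1$. Moreover,
$$
\Delta=\theta\,\Phi_v^T\Phi_v-\theta\, I\otimes\frac1{s_0}\sum_ia_ia_i^T .
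$$
The average of the $a_ia_i^T$ is block diagonal with blocks of trace $1/q$. Hence $I+\Delta\succeq\theta\Phi_v^T\Phi_v$, and we may draw $Y\sim\mathcal N(0,I+\Delta)$ conditionally on the delays and directions. This encoder amplifies $v$:
$$
\frac1\mu\mathbb E\big[\|\Phi_vY\|^2\,\big|\,(k_i,a_i)_i\big]\ge\frac\theta\mu\|\Phi_v\Phi_v^T\|_F^2\ge\frac\theta{\mu^2}\|\Phi_v\|_F^4=\theta\|v\|^4. \tag{4}
$$

**Lemma IV.5.** *Put $\xi_1=\frac\theta{s_0}\sqrt{\mu/\ell}$ and $\xi_2=\theta/\sqrt{q\ell}$. Let*
$$
\zeta=\begin{cases}\max\{\xi_1,\xi_2\},&\ell=1,\\ \max\{\xi_1,\xi_2,(\sqrt\mu\,\xi_1\xi_2^3)^{1/4}\},&\ell>1.\end{cases}
$$
*Then $\log\mathbb Ee^{\langle u,Y\rangle}=\frac12\|u\|^2+\sum_{E\ge1}\Psi_{2E}(u^{\otimes2E})$, with symmetric tensors satisfying $\|\Psi_{2E}\|_\square\le((2E)^4\zeta)^E$.*

*Proof.* Conditioning on the delays and directions shows that $\Psi_{2E}$ is the symmetrization of
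$$
\frac{(\theta/s_0)^E}{2^EE!}\sum_{i_1\ne j_1,\dots,i_E\ne j_E}\kappa\big(\Phi_{i_1}^T\Phi_{j_1},\dots,\Phi_{i_E}^T\Phi_{j_E}\big), \tag{5}
$$
where $\kappa$ is the tensor of joint cumulants. The entry of $\Phi_i^T\Phi_j$ at $((t,c),(t',c'))$ is
$$
1\{t+k_i=t'+k_j\}\,a_i(c)\,a_j(c'). \tag{6}
$$

*Step 1: graphs.* Group the terms of (5) by their pattern of equal indices. There are at most $(2E)^{2E}$ patterns. Each is a multigraph $H$ without loops, with $E$ edges and, say, $V$ vertices. Its half-edges are the legs of the tensor, and its terms correspond to the injective labellings of its vertices by $1,\dots,s_0$.

By independence, the cumulant vanishes if $H$ is disconnected. By the symmetry $a_i\mapsto-a_i$, it vanishes if a vertex has odd degree. So we may assume $E\ge V\ge2$. If $H$ has a cut vertex, then $V\ge3$ and $H$ is not a cycle, so $E\ge V+1$.

If $\ell=1$, the cumulant also vanishes when $H$ has a cut vertex. In this case $a_i$ is a fixed basis vector times a sign $\varepsilon_i$, and $\Phi_i^T\Phi_j$ depends only on $(k_i-k_j,\varepsilon_i\varepsilon_j)$. Measuring delays and signs relative to the cut vertex shows that the edges on its two sides are independent.

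*Step 2: separating delays and directions.* The moment–cumulant formula is a sum over partitions $\mathcal P$ of the edges. Its coefficients have total absolute value at most $E^EE!$. By (6), the term for $\mathcal P$, summed over labellings, is a tensor product $\mathsf L_{\mathcal P}\otimes\mathsf D_{\mathcal P}$ of a delay part and a direction part. The delay part does not depend on the labelling.

All moments of the $a_i$ have nonnegative entries. We may therefore bound $\|\mathsf D_{\mathcal P}\|_F$ by including non-injective labellings. The sum then factors over the vertices. At each vertex, the $q$ groups give tensors with disjoint supports, each occurring $s_0/q$ times. For an independent copy $a_i'$ of $a_i$, Khintchine's inequality gives
$$
\|\mathbb Ea_i^{\otimes j}\|_F^2=\mathbb E\langle a_i,a_i'\rangle^j\le(j/\ell)^{j/2}.
$$
The degrees are at most $E$ and sum to $2E$, so
$$
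\|\mathsf D_{\mathcal P}\|_F\le s_0^V\,q^{-V/2}\,(E/\ell)^{E/2}. \tag{7}
$$

*Step 3: the delay part.* Let $H_{\mathcal P}$ be the disjoint union of the subgraphs formed by the parts of $\mathcal P$. Let $\beta$ be its cycle rank, so that a spanning forest has $E-\beta$ edges.

Let $\Gamma\subseteq[\mu]^{2E}$ be the subgroup of those $t$ for which some choice of delays on the vertices of $H_{\mathcal P}$ satisfies the equation in (6) on every edge. Then $|\Gamma|=\mu^{2E-\beta}$ and $\mathsf L_{\mathcal P}=\mu^{\beta-E}1_\Gamma$. Consequently,
$$
\|\mathsf L_{\mathcal P}\|_F=\mu^{\beta/2}\le\mu^{(E-V+1)/2}. \tag{8}
$$
The inequality holds because the cycle space of $H_{\mathcal P}$ is a subspace of that of $H$.

We claim that
$$
\|\mathsf L_{\mathcal P}\|_\square\le\mu^{(E-V)/2}\quad\text{if $H$ has no cut vertex.} \tag{9}
$$
In such a graph, any two edges lie on a common cycle. If $\mathcal P$ has several parts, some cycle meets two of them and is lost in $H_{\mathcal P}$. Then $\beta\le E-V$, and the equality in (8) proves (9).

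Now let $\mathcal P$ have one part, and flatten along a nontrivial set $I$ of half-edges. Let $\Gamma_I$ and $\Gamma_{I^c}$ consist of the elements of $\Gamma$ supported on $I$ and $I^c$. Up to zero rows and columns, the flattening consists of $\varrho=[\Gamma:\Gamma_I\oplus\Gamma_{I^c}]$ identical constant blocks. Its operator norm is thus $\|\mathsf L_{\mathcal P}\|_F/\sqrt\varrho$, and it suffices to show that $\varrho\ge\mu$.

Choose a cycle with half-edges in both $I$ and $I^c$. For $t\in\Gamma$, the alternating sum of $t$ along the half-edges of this cycle is zero. Let $\chi(t)$ be the part of this sum that comes from $I$. The homomorphism $\chi:\Gamma\to[\mu]$ vanishes on $\Gamma_I\oplus\Gamma_{I^c}$.

Some two consecutive half-edges of the cycle lie on different sides of $I$. If they form an edge, let $t$ be the indicator of that pair. If they meet at a vertex, let $t$ be the indicator of all half-edges at that vertex. In both cases $t\in\Gamma$ and $\chi(t)=\pm1$. So $\chi$ is onto, $\varrho\ge\mu$, and (9) follows.

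*Step 4: summation.* Flattenings of tensor products are Kronecker products. By (7) and (9), a graph without a cut vertex satisfies
$$
(\theta/s_0)^E\,\|\mathsf L_{\mathcal P}\otimes\mathsf D_{\mathcal P}\|_\square\le E^{E/2}\xi_1^{E-V}\xi_2^V\le E^{E/2}\zeta^E .
$$
Graphs with a cut vertex contribute only if $\ell>1$. For them, (7) and (8) give the bound
$$
E^{E/2}\big(\sqrt\mu\,\xi_1\xi_2^3\big)\,\xi_1^{E-V-1}\xi_2^{V-3}\le E^{E/2}\zeta^E .
$$
Summing over patterns and partitions in (5) yields $\|\Psi_{2E}\|_\square\le(2E)^{2E}E^{3E/2}\zeta^E\le((2E)^4\zeta)^E$. ∎

### E. Proof of Theorem II.1

*Reduction to $\sigma$ columns.* Write the first $\sigma$ columns of $A$ in polar form as $OM$, where $O$ is an isometry and $\frac12I\preceq M^2\preceq\frac32I$. Then $G=\sqrt\mu\,UO$ is a standard Gaussian $\mu\times\sigma$ array.

Keep those members of $K$ that are supported on the first $\sigma$ coordinates of every block, are psd, and have trace one. Conjugate them by $I\otimes M$. The resulting set $K'$ has size $r'\le r+\mu\sigma$ and consists of psd matrices of trace at most $3/2$. For every $v\ne0$ with at most $s$ nonzero blocks, it contains $c_v\,vv^T/\|v\|^2$ for some $c_v\ge1/2$.

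Let $f_G$ be the linear functional with $f_G(vv^T)=\|\Phi_vG\|^2/\mu$, and put $\varphi(G)=\sup_{K'}f_G$. By construction,
$$
\delta_K(\mathcal C)\ge\varphi(G)-1. \tag{10}
$$
Define $J$ from $r'$ as in Section IV-B, and set $D=8J^2$. Then $J\lesssim L$ and $D\lesssim L^2$.

*Choice of parameters.* Put $\theta=\lfloor\Lambda^{1/8}\rfloor$, and recall that $\Lambda\le\min(s,\sigma)$.

If $\mu_*=s\sigma\min(s,\sigma)$, take $q=\theta$ and $\ell=\lfloor\sigma/q\rfloor$. Then
$$
\xi_1\lesssim\theta^{3/2}\sqrt{\frac{\mu}{s^2\sigma}}\le\Lambda^{-5/16},\qquad
\xi_2\lesssim\frac\theta{\sqrt\sigma}\le\Lambda^{-3/8},\qquad
\sqrt\mu\,\xi_1\xi_2^3\lesssim\frac{\theta^{9/2}\mu}{s\sigma^2}\le\Lambda^{-7/16}.
$$
If $\mu_*=s^2$, take $q=\lfloor\Lambda\rfloor$ and $\ell=1$. Then $\xi_1,\xi_2\lesssim\Lambda^{-3/8}$.

In both cases $\zeta\lesssim\Lambda^{-1/10}$. For sufficiently large $C$, the hypothesis $\Lambda\ge CL^{240}$ therefore implies $\zeta\le D^{-12}/8$. With $\eta=D^{-4}/2$, Lemma IV.5 gives $\|\Psi_{2E}\|_\square\le\eta^{2E}/2$ whenever $2E\le D$.

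*Hiding the planted vector.* Apply Lemma IV.4 to the tensors $-\Psi_{2E}$, with zero tensors in odd degrees. Draw the resulting $Z$ independently of everything else. Since cumulants add,
$$
G^*=(Y+Z)/\sqrt2
$$
has the standard Gaussian moments up to degree $D$.

Let $X^*=c_v\,vv^T/\|v\|^2$, or a fixed element of $K'$ if $v=0$. It takes finitely many values. As $Z$ is centred and $f\ge0$, inequality (4) gives
$$
\mathbb Ef_{G^*}(X^*)\ge\tfrac12\mathbb Ef_Y(X^*)\ge\tfrac\theta4\mathbb E\|v\|^2=\tfrac\theta4 .
$$
Lemma IV.2 now yields
$$
\|\varphi\|_2\ge\frac{\theta}{120J}\gtrsim\Lambda^{1/8-1/240}. \tag{11}
$$

*Concentration.* The function $\sqrt\varphi$ is a seminorm in $G$. It is $2$-Lipschitz, because $f_G(X)\le\|G\|_F^2\operatorname{tr}X$ for psd $X$. Gaussian concentration gives
$$
\mathbb E\sqrt\varphi\ge\|\varphi\|_2^{1/2}-O(1),\qquad \mathbb P\big(\sqrt\varphi\le\mathbb E\sqrt\varphi-t\big)\le e^{-t^2/8}.
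$$
Since $1/8-1/240>1/9$, inequality (11) implies $\mathbb E\sqrt\varphi\ge5\Lambda^{1/18}$ for sufficiently large $C$. Take $t=3\Lambda^{1/18}$. Then $\varphi\ge4\Lambda^{1/9}$ with probability at least $1-\exp(-\Lambda^{1/9})$, and (10) completes the proof. ∎

## Conclusion

For a random convolution encoder with $s\le\sigma$, having the HiRIP and having a small semidefinite proof of it are separated by a factor $s$ in length, up to logarithms. The original bound $s^2\sigma$ is pessimistic for the first property and sharp for the second, where block coherence is already optimal. The cancellation of cumulants in Lemma IV.4 does not use convolutions and may apply to other structured ensembles. The exact threshold for $s>\sigma$ remains open.
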